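# The Price of Views in Differentially Private SQL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PrivateSQL answers a SQL workload by selecting views on which the queries are linear, dividing the privacy budget according to view sensitivity, and running a single-table private algorithm on each view. We ask how much accuracy this architecture loses when every component is chosen optimally. We work with pure differential privacy, $\epsilon\le 1$, acyclic schemas with bounded foreign-key frequencies, and worst-case root mean squared error. A single-table algorithm is judged by its worst input table. Bounds below hide factors polylogarithmic in the number of queries.

For connected key-join counts of bounded size, one workload-independent family of views is optimal up to a factor depending only on the schema and the join size. With subqueries this fails. For households of at most $k$ members, a natural workload forces **every** choice of views to lose a factor $\sqrt k$. With enough household attributes, polynomially many queries force a loss of $k^{1-1/d}$ for any fixed $d\ge2$, and quasi-polynomially many force a loss of $k$. This is tight: a workload of counts that add over households never loses more than $k$.

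## 1. INTRODUCTION

Private query answering is best understood for linear queries on one table, where near-optimal mechanisms are known for every workload [3, 11, 18]. PrivateSQL [14] brings such mechanisms to relational data through views. If one protected tuple changes at most $\Delta$ rows of a view, then an $(\epsilon/\Delta)$-private algorithm on the view is $\epsilon$-private on the database.

Each part of this pipeline can be improved. Views are selected by a heuristic, their sensitivities are bounded by conservative rules, and budgets are split by simple formulas. Work on sensitivity analysis [4, 12] improves one part, while mechanisms for joins [6, 7, 9] bypass the pipeline. Neither line says what would remain if all the parts were perfect. We call the ratio between the error of the best view-based plan and that of the best private mechanism the *price of views*.

Two things make this ratio hard to bound. First, a view is an arbitrary function of the database and may be tailored to the workload. A single query, for instance, can serve as its own view. Second, the single-table algorithm is arbitrary too, so a view of high sensitivity may still be a good view.

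We prove three results, in the model of Section 4 and up to factors polylogarithmic in the number of queries.

- **Joins lose nothing.** For every acyclic schema, policy and set of frequency bounds, a fixed family of views is optimal for all workloads of connected key-join counts on at most $d$ tuples, up to a factor depending on the schema and $d$ (Theorem 6.1). Selecting these views needs no representative workload.
- **A general ceiling.** If the counts add over disjoint databases and each protected tuple interacts with fewer than $\kappa$ others, the price is at most $\kappa$ (Theorem 6.2).
- **Subqueries reach the ceiling.** On a Person–Household schema with at most $k$ persons per household, there are workloads in PrivateSQL's grammar with price at least $\sqrt k$, $k^{1-1/d}$ and $k$ (Theorem 7.3). The last two use a wide Household table. In each case an explicit mechanism beats all view-based plans at once.

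The third result is the main one. The upper bounds concern accuracy only, and we do not claim that they are computationally efficient.

## 2. OVERVIEW

Table 1 collects the results. Four ideas lead to them.

**Table 1: The price of views, up to polylogarithmic factors in the number of queries $m$. The last three rows use the Person policy.**

| Workload | $m$ | Price |
|---|---|---|
| Connected key-join counts, fixed schema and size | any | $O(1)$ |
| Additive counts, interaction degree $\kappa$ | any | $O(\kappa)$ |
| Three IN subqueries | $O(k^3)$ | $\Omega(\sqrt k)$ |
| $d$ IN subqueries, $d\ge2$ fixed, wide households | $O(k^{2d-1})$ | $\Omega(k^{1-1/d})$ |
| Parity of a correlated count, wide households | $k^{O(\log k)}$ | $\Theta(k)$ |

**Two convex bodies.** The optimal error is determined by the changes that one protected tuple can cause in the answers. The error of a plan is determined by the changes that its single-table algorithms must hide. The second body contains the first, and the price measures how much larger it must be.

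**Joins are low-degree polynomials.** A bounded polynomial of low degree has bounded coefficients. Hence the effect of one row of a join view, scaled by the view's sensitivity, is comparable to a change that real databases can produce.

**Subqueries produce low-rank changes.** In our hard workloads, one person changes many answers, but the change is a matrix of rank one. Noise calibrated to the nuclear norm exploits this.

**A row of a view is a set of households.** Each row is present for some household compositions and absent for the others. A row present for few compositions can carry much information, but isoperimetry forces it to contribute heavily to the sensitivity. A row present for many compositions carries little information. We show that no mixture of the two kinds escapes this tradeoff.

## 3. NOTATION

**Databases.** A schema is acyclic. Each relation has a primary key, foreign keys, and *descriptive* attributes with finite, unconstrained domains. Keys are opaque identifiers from an infinite domain. Each foreign key has a frequency bound, and $\mathcal D$ is the class of valid instances that obey these bounds. A *sub-instance* is a set of tuples closed under references.

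**Policies.** As in [14], a policy names a primary private relation, whose tuples we call *primary*. Neighbors differ by the deletion of a primary tuple and of all tuples that transitively refer to it. Privacy means pure $\epsilon$-differential privacy for neighbors in $\mathcal D$, with $0<\epsilon\le1$.

**Workloads.** A workload is a map $Q:\mathcal D\to\mathbb Z^m$ of finite sensitivity that is invariant under renaming keys. It is *additive* if $Q(D\sqcup D')=Q(D)+Q(D')$ whenever $D$ and $D'$ share no keys. A *delta* is a vector $Q(D)-Q(D')$ for neighbors $D,D'$. There are finitely many deltas, and $K$ denotes their symmetric convex hull.

**Geometry.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p$ norm of a random variable. For $L\subset\mathbb R^j$, $\operatorname{vrad}(L)$ is the radius of the ball with the same volume. The Gaussian width is $w(L)=\mathbb E\sup_{x\in L}\langle G,x\rangle$, with $G$ standard Gaussian. For $L\subset\mathbb R^m$, set

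$$\Gamma(L)=m^{-1/2}\max_{j,\Pi}\ j\cdot\operatorname{vrad}(\Pi L),$$

where $\Pi$ ranges over orthogonal projections of rank $j$. The function $\Gamma$ is monotone and homogeneous. The symbols $\lesssim$ and $\gtrsim$ hide a factor $C(\log_2 2m)^C$, with $C$ an absolute constant.

## 4. ERROR MODEL

The *error* of an estimate $\tilde y$ of $y\in\mathbb R^m$ is $(\mathbb E|\tilde y-y|^2/m)^{1/2}$. Let $\mathrm{OPT}(Q)$ be the infimum, over private mechanisms, of the worst-case error on $\mathcal D$.

**Definition 4.1 (View Plan).** *A view plan for $Q$ has three parts.*

1. *Views $V_1,\dots,V_J$. These are arbitrary maps from $\mathcal D$ to finite multisets of rows, with disjoint row domains and sensitivities $\Delta_i\ge1$ in symmetric difference. Let $V_a(D)$ be the multiplicity of row $a$. There are vectors $g_a\in\mathbb R^m$ and a map $Q_0$ of sensitivity zero such that*
$$Q(D)=Q_0(D)+\sum_a V_a(D)\,g_a\qquad(D\in\mathcal D).\tag{1}$$
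2. *Budgets $\epsilon_i>0$ with $\sum_i\Delta_i\epsilon_i\le\epsilon$.*
3. *For each $i$, an $\epsilon_i$-private synopsis generator for tables over the rows of $V_i$. The generators run independently, and an arbitrary estimator combines their outputs.*

*The error of the plan is the supremum, over input tables with multiplicities $z_a$, of its error in estimating $\sum_a z_ag_a$. The infimum over plans is $\mathrm{VIEW}(Q)$, and the price of views is $\mathrm{VIEW}(Q)/\mathrm{OPT}(Q)$.*

Write $\epsilon_a=\epsilon_i$ for a row $a$ of $V_i$. Then $\epsilon_a\le1$, and all neighbors satisfy

$$\sum_a\epsilon_a\,|V_a(D)-V_a(D')|\le\epsilon.\tag{2}$$

**Relationship to PrivateSQL.** Equation (1) relaxes linear answerability [14, Definition 5.1], and part 2 is the budget rule [14, Eq. (7)] with exact sensitivities. Any truncation that leaves the answers exact on $\mathcal D$ is allowed.

Part 3 expresses that a generator solves a single-table problem. For a generator with data-independent noise, such as the matrix mechanism [15], the error in Definition 4.1 is its error on every database. For a data-dependent generator it is the worst-case guarantee, and the worst table need not be the view of a database. Some such convention is necessary. Otherwise a plan could pass the entire database to a generator that runs the optimal relational mechanism.

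## 5. ERROR FROM GEOMETRY

We use the following published results.

**(F1) Near-optimal noise** [3, 11]; see also [18, Section 4]. Let $L\subset\mathbb R^m$ be the symmetric convex hull of a finite set. There is a data-independent noise $Z$ of error $\lesssim\Gamma(L)/\epsilon$ such that shifting $Z$ by any vector of the set changes all probabilities by a factor of at most $e^\epsilon$.

**(F2) Rounding** [16]. Suppose every subfamily of $g_1,\dots,g_n$ has a signed sum of norm at most $h$. Then every $\sum f_ag_a$ with $f\in[0,1]^n$ is within $h$ of a subset sum.

**(F3) Reverse Urysohn inequality** (Figiel, Tomczak-Jaegermann and Pisier; see [2, Section 6.5]). For a symmetric convex body $L\subset\mathbb R^m$, there is a positive definite $A$ with $\det A=1$ and $w(AL)\le C\sqrt m\log(2m)\operatorname{vrad}(L)$.

**(F4) Talagrand's comparison inequality** [20, Corollary 8.6.3]. If $T$ is a symmetric random vector with $\|\langle\theta,T\rangle\|_p\le\tau\sqrt p$ for all unit $\theta$ and $p\ge1$, then $\mathbb E\sup_{x\in L}\langle x,T\rangle\le C\tau\,w(L)$.

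**(F5) The cube** [19, Chapters 2 and 9]. If $B\subset\{\pm1\}^k$ has measure $\alpha$, then $\sum_j\Pr_s[\text{flipping }s_j\text{ changes }1_B(s)]\ge2\alpha\log_2(1/\alpha)$. A polynomial $P$ of degree $d$ on the cube satisfies $\|P\|_p\le p^{d/2}\|P\|_2$ for $p\ge2$.

The next lemma adapts the volume bound of Hardt and Talwar [11] to integer tables with unequal budgets. Its first step is the discrepancy argument of Muthukrishnan and Nikolov [17].

**Lemma 5.1.** *Take finitely many $g_a\in\mathbb R^m$ and $\epsilon_a\in(0,1]$, and let $L=\operatorname{conv}\{\pm g_a/\epsilon_a\}$. Consider a mechanism on nonnegative integer vectors $z$ with $\sum\epsilon_az_a\le2m$. Suppose that changing $z_a$ by one changes its output probabilities by a factor of at most $e^{\epsilon_a}$. Then its worst-case error in estimating $\sum z_ag_a$ is $\gtrsim\Gamma(L)$.*

*Proof.* Let $\eta^2$ bound the expected squared Euclidean distance to the true answer. Projection does not increase this distance. So we may work in $\mathbb R^j$, $j\le m$, and prove that $j\operatorname{vrad}(L)\le C\eta\log 2j$.

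Let $I$ be a nonempty set of at most $j$ indices. We claim that some $\chi\in\{0,\pm1\}^I$ with more than $|I|/8$ nonzero entries has $|\sum\chi_ag_a|\le8\eta$. Suppose not. Draw $z$ uniformly from $\{0,1\}^I$ and decode the output to the nearest subset sum. With probability at least $15/16$, the output is within $4\eta$ of the truth, and then at most $|I|/8$ bits are wrong. The expected fraction of wrong bits is thus at most $3/16$. But privacy makes each bit wrong with probability at least $1/(1+e)>1/4$, a contradiction. Applying the claim repeatedly gives a full signing of $I$ with norm at most $C\eta\log2j$.

Let $L_+$ be the convex hull of $0$ and the vectors $g_a/\epsilon_a$. By taking a basic solution, we can write any point of $jL_+$ as $\sum c_ag_a$ with $c\ge0$, $\sum\epsilon_ac_a\le j$, and at most $j$ nonzero coefficients. By (F2), this point is within $C\eta\log2j$ of the set

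$$X=\Big\{\sum z_ag_a:\ z\ge0\text{ integral},\ \sum\epsilon_az_a\le2j\Big\}.$$

Take a maximal subset of $X$ with pairwise distances above $4\eta$. The balls of radius $2\eta$ around its points are disjoint. Each has probability at least $3/4$ on its own input, and hence at least $\frac34e^{-2j}$ on input $0$. So the subset has at most $e^{3j}$ points.

It follows that $jL\subset jL_+-jL_+$ is covered by $e^{6j}$ balls of radius $C'\eta\log2j$. Comparing volumes finishes the proof. ∎

**Corollary 5.2.** *If $Q$ is additive, then $\mathrm{OPT}(Q)\gtrsim\Gamma(K)/\epsilon$.*

*Proof.* For each delta $g_a$, fix neighbors $D_a,D_a'$ that realize it, and reserve $N=\lceil2m/\epsilon\rceil$ slots with disjoint keys. Given $z$, fill the first $z_a$ slots with copies of $D_a$ and the others with copies of $D_a'$. The resulting instance lies in $\mathcal D$, and its answer is a constant plus $\sum z_ag_a$. Changing $z_a$ by one gives a neighbor. Apply Lemma 5.1 with every $\epsilon_a=\epsilon$. ∎

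## 6. WHEN VIEWS SUFFICE

### 6.1 Join Workloads

A *$d$-join query* has at most $d$ variables ranging over base relations. The variables are connected by equalities between primary or foreign keys that identify tuples of the same relation. They may also be filtered by any predicate on descriptive attributes. The query counts the satisfying assignments. Such queries are additive.

The closure of an assignment under references is a connected sub-instance with at most $h$ tuples, where $h$ depends only on the schema and $d$. A workload of $d$-join queries can therefore be written as

$$Q(D)=\sum_G\gamma(G).$$

Here $G$ ranges over connected sub-instances of $D$ with at most $h$ tuples, and $\gamma(G)\in\mathbb Z^m$ counts the assignments whose closure is $G$. It depends only on the isomorphism type of $G$.

The *shape* of $G$ is its isomorphism type with descriptive values erased. For each shape $H$, the *shape view* $V_H$ has one row for each sub-instance of shape $H$, recording its isomorphism type. Its sensitivity $\Delta_H$ is the largest number of such sub-instances that contain a common primary tuple.

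**Example 1.** *Under the Person policy with households of size at most $k$, the shape "a household and $j$ of its members" has $\Delta_H=\binom{k-1}{j-1}$.*

**Theorem 6.1.** *For every schema and $d$ there is a constant $C_0$ with the following property. For every policy, all frequency bounds, and every workload $Q$ of $d$-join queries, the shape views admit a plan of error $\lesssim C_0\,\mathrm{OPT}(Q)$. Neither the views nor their budgets depend on $Q$.*

*Proof.* Shapes with $\Delta_H=0$ go into $Q_0$. Let $J$ be the number of remaining shapes. We claim that every $F$ of shape $H$ satisfies

$$\Delta_H\,\gamma(F)\in C(h)\,K.\tag{3}$$

Given (3), assign $V_H$ the budget $\epsilon/(J\Delta_H)$ and apply (F1) to its coefficient vectors. Each view contributes error $\lesssim JC(h)\Gamma(K)/\epsilon$. Summing over views and using Corollary 5.2 proves the theorem.

To prove (3), we use color-coding [1] and interpolation, a standard way to isolate one pattern in a sum of pattern counts (see, e.g., [5]). Choose $D\in\mathcal D$ and a primary tuple $t$ lying in $\Delta_H$ copies of $H$. Color each tuple of $D$ independently by a uniformly random tuple of $F$.

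Call a tuple *good* if its color belongs to the same relation and, for each foreign key, the tuple it references is good and has the color referenced by its own color. This recursion is well founded because the schema is acyclic. Keep the good tuples and give each the descriptive values of its color. The result $D^*$ lies in $\mathcal D$.

A sub-instance of $D^*$ with exactly one tuple of each color is isomorphic to $F$. Each copy of $H$ through $t$ becomes such a sub-instance with probability at least $h^{-h}$. Fix a coloring for which the number $n_0$ of these sub-instances through $t$ is at least $h^{-h}\Delta_H$.

For $z\in[0,1]^F$, mark each tuple $u$ of $D^*$ independently with probability $z_{\mathrm{color}(u)}$. Take the largest sub-instance consisting of marked tuples. Deleting $t$ from it changes $Q$ by a delta, or by zero if $t$ is absent. The expected change is

$$\phi(z)=\sum_{G\ni t}\gamma(G)\prod_{u\in G}z_{\mathrm{color}(u)}\ \in K.$$

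This polynomial has degree at most $h$ and at most $h$ variables. Its coefficient of $\prod_{i\in F}z_i$ is $n_0\gamma(F)$. By Lagrange interpolation, that coefficient is a linear combination of values of $\phi$ on $\{0,1/h,\dots,1\}^F$, with total absolute weight depending only on $h$. Since $K$ is symmetric and convex, (3) follows. ∎

### 6.2 Additive Workloads

For a set $U$ of primary tuples, let $D[U]$ result from deleting all the other primary tuples, with cascades. Two primary tuples $t,t'$ *interact* in $D$ if, for some $U$ containing neither,

$$Q(D[U\cup\{t,t'\}])-Q(D[U\cup\{t'\}])\ \ne\ Q(D[U\cup\{t\}])-Q(D[U]).$$

The *interaction degree* is the least $\kappa$ such that, in every $D\in\mathcal D$, each primary tuple interacts with at most $\kappa-1$ others.

**Example 2.** *For an additive workload on households of size at most $k$, we have $\kappa\le k$ under the Person policy and $\kappa=1$ under the Household policy.*

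**Theorem 6.2.** *If $Q$ is additive with interaction degree $\kappa$, then $\mathrm{VIEW}(Q)\lesssim\kappa\,\mathrm{OPT}(Q)$.*

*Proof.* Fix a total order on keys. Define a view with one row for each primary tuple $t$, namely the vector $Q(D[\le t])-Q(D[<t])$. The coefficient of a row is the row itself. The rows sum to $Q(D)-Q(D[\emptyset])$, and $Q(D[\emptyset])$ has sensitivity zero.

Deleting $t'$ removes its own row and changes only the rows of tuples that interact with it. The sensitivity is thus at most $2\kappa-1$. Every row is a delta, so (F1) gives error $\lesssim\kappa\Gamma(K)/\epsilon$. Corollary 5.2 completes the proof. ∎

## 7. WHEN VIEWS FAIL

We now use the schema Person(*pid*, *hid*, *relp*) and Household(*hid*, …) under the Person policy. Households have at most $k=d\ell$ members, where $d,\ell\ge2$. The attribute *relp* takes one of $k$ *types*, divided into $d$ groups of size $\ell$.

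For a household, let $s_j=1$ if it has a member of type $j$, and $s_j=-1$ otherwise. The letter $S$ ranges over the $\ell^d$ sets containing one type from each group. Put $\xi_S=\prod_{j\in S}s_j$ and $n=\ell^{d-1}$.

### 7.1 Three Workloads

**Triples.** Here $d=3$, Household needs no attributes, and $m=\ell^3$. The query for $S=\{a,b,c\}$ is

```
SELECT COUNT(*) FROM Household
WHERE hid IN (SELECT hid FROM Person WHERE relp = a)
  AND hid IN (SELECT hid FROM Person WHERE relp = b)
  AND hid IN (SELECT hid FROM Person WHERE relp = c)
```

**Conjunctions.** Household has $\pm1$ attributes $y_S$ for each $S$ and $u_i$ for each $i\in[n]$. Query $(S,i)$ counts the households with $y_S=u_i=1$ that contain every type in $S$. It uses $d$ IN subqueries, and $m=\ell n^2$.

**Parities.** With the same attributes, query $(S,i)$ counts the households with $y_Su_i\xi_S=1$. The sign $\xi_S$ is determined by the number of distinct types of $S$ in the household, which is a correlated count over a GROUPBY subquery. The condition is a disjunction of $O(d)$ cases.

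All three workloads are additive and lie in the grammar of [14, Figure 2].

### 7.2 A Mechanism Without Views

For each type $j$, arrange the queries with $j\in S$ as an $n\times n$ matrix for Conjunctions and Parities, with rows indexed by $S$ and columns by $i$. For Triples, use the $\ell\times\ell$ matrix indexed by the other two types. Call this matrix *slice $j$*, and let $N$ be its side length.

The mechanism adds $(N/\epsilon)Z_j$ to slice $j$, for every $j$. The matrices $Z_j$ are independent, with density proportional to $e^{-\|Z\|_*}$, where $\|\cdot\|_*$ is the nuclear norm. This is an instance of $K$-norm noise [11], which d'Orsi and Novikov [8] analyzed for covariance estimation.

**Lemma 7.1.** *For each of the three workloads, this mechanism is $\epsilon$-private and has error at most $\sqrt{2d}\,N^{3/2}/\epsilon$.*

*Proof.* Adding a person of type $j$ changes only slice $j$, and changes nothing if that type was already present. Otherwise each entry of the change is a row factor times a column factor, both in $[-1,1]$:

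- For Triples, the factors indicate the presence of the other two types.
- For Conjunctions, they indicate that $y_S=1$ with $S\setminus\{j\}$ present, and that $u_i=1$.
- For Parities, they are the new value of $y_S\xi_S$, and $u_i$.

The change has rank at most one, so its nuclear norm equals its Frobenius norm, which is at most $N$. Hence $Z_j$ alone provides $\epsilon$-privacy, and adding the other noise is post-processing.

The singular values $\sigma_1>\dots>\sigma_N>0$ of $Z$ have density $\rho\propto e^{-\sum\sigma_i}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Integrate $\sum_i\partial_i(\sigma_i^2\rho)$ over this region. The boundary terms vanish, so

$$\mathbb E\sum_i\sigma_i^2=\mathbb E\Big[2\sum_i\sigma_i+2\sum_{i<j}\frac{\sigma_i^3-\sigma_j^3}{\sigma_i^2-\sigma_j^2}\Big]\le2N\,\mathbb E\|Z\|_*=2N^3.$$

The inequality holds because each fraction is at most $\sigma_i+\sigma_j$. The last equality holds because $\|Z\|_*$ has the Gamma distribution of shape $N^2$.

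The noise matrices are independent and centered, so the total squared error is at most $2kN^5/\epsilon^2$. Divide by $m=kN^2/d$. ∎

### 7.3 A Lower Bound for Every View Plan

Let $c$ be a random vector of household attributes, and let $s\in\{\pm1\}^k$ be uniform and independent of $c$. The instance $D(c,s)$ has one household with attributes $c$, containing a person of type $j$ and key $j$ for each $j$ with $s_j=1$. Flipping one coordinate of $s$ gives a neighbor.

**Lemma 7.2.** *Let $2\le k\le m$. Suppose $\zeta(c,s)\in\mathbb R^m$ satisfies $\mathbb E_s\zeta=0$ for all $c$, and*

$$\mathbb E\big[Q(D(c,s))\,\zeta^{\top}\big]=\lambda I,\qquad\lambda>0.$$

*For a unit vector $\theta$, put $P=\langle\theta,\zeta\rangle$ and $P_r(c)=(\mathbb E_s|P|^r)^{1/r}$. Suppose that for all unit $\theta$ and all $p,r\ge2$,*

$$\min\{\|P\|_p,\ \|P_r\|_p\}\le\Lambda\,r\sqrt p.\tag{4}$$

*Then $\mathrm{VIEW}(Q)\gtrsim\lambda m/(\epsilon k\Lambda)$.*

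*Proof.* Fix a plan. Let $L=\operatorname{conv}\{\pm g_a/\epsilon_a\}$, taken over the finitely many rows that occur on the instances $D(c,s)$. By Lemma 5.1, it suffices to show that $\lambda m\lesssim\epsilon k\Lambda\,\Gamma(L)$.

*Step 1: From rows to sets.* For each row $a$ and integer $v\ge1$, introduce an index $b=(a,v)$ with $g_b=g_a$ and $\epsilon_b=\epsilon_a$. Let

$$B_b(c)=\{s:\ V_a(D(c,s))\ge v\}.$$

Define $f_b(c,\cdot)$ to be the indicator of $B_b(c)$ if that set has measure at most $1/2$. Otherwise let it be minus the indicator of the complement. The two choices differ by a constant, and $Q_0$ does not depend on $s$. So (1) and $\mathbb E_s\zeta=0$ give

$$\lambda I=\sum_bg_b\,\mathbb E[f_b\zeta]^{\top}.\tag{5}$$

In particular, $L$ has full dimension. By (2), whenever $s$ and $s'$ differ in one coordinate,

$$\sum_b\epsilon_b\,|f_b(c,s)-f_b(c,s')|\le\epsilon.\tag{6}$$

Put $\alpha_b(c)=\mathbb E_s|f_b|$, which is zero or lies in $[2^{-k},1/2]$. Sum (6) over the $k$ coordinates, average over $s$, and apply (F5). For every $c$, this gives

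$$\sum_b\epsilon_b\,\alpha_b(c)\log_2\frac1{\alpha_b(c)}\le\frac{k\epsilon}2.\tag{7}$$

*Step 2: One scale at a time.* Let $r$ be a power of two with $2\le r\le2k$. Let $f_b^r(c,\cdot)$ equal $f_b(c,\cdot)$ when $r/2\le\log_2(1/\alpha_b(c))<r$, and zero otherwise. Then $f_b=\sum_rf_b^r$. Define

$$\mu(c,s)=\sum_b\epsilon_b|f_b^r(c,s)|,\qquad M=k\epsilon/r.$$

By (7), $\mathbb E_s\mu\le M$ for every $c$. By (6), one flip changes $\mu$ by at most $\epsilon$. Therefore $\mu\le M+k\epsilon\le3kM$ everywhere.

For each $b$ with $\beta_b=\mathbb E|f_b^r|>0$, put $t_b=\mathbb E[f_b^r\zeta]/\beta_b$. Since $\sum_b\epsilon_b\beta_b\le M$, we can define a random vector $T$ as follows. With probability $\epsilon_b\beta_b/M$ it is $t_b$ times a uniform sign, and with the remaining probability it is zero.

*Step 3: $T$ is subgaussian.* Fix a unit vector $\theta$ and $p\ge2$. Jensen's inequality gives $|\langle\theta,t_b\rangle|^p\le\mathbb E[|f_b^r||P|^p]/\beta_b$. Summing over $b$,

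$$\mathbb E|\langle\theta,T\rangle|^p\le\mathbb E[\mu|P|^p]/M\le3k\,\|P\|_p^p.\tag{8}$$

For a second bound, note that $\mathbb E_s|f_b^r|$ is zero or exceeds $2^{-r}$. Hölder's inequality in $s$ then gives

$$|\mathbb E_s[f_b^rP]|\le(\mathbb E_s|f_b^r|)^{1-1/r}P_r(c)\le2P_r(c)\,\mathbb E_s|f_b^r|.$$

Apply Jensen's inequality in $c$ and sum over $b$:

$$\mathbb E|\langle\theta,T\rangle|^p\le\mathbb E_c\big[(2P_r)^p\,\mathbb E_s\mu\big]/M\le2^p\|P_r\|_p^p.\tag{9}$$

For $p\ge\log_2 3k$, inequalities (4), (8) and (9) show that $\|\langle\theta,T\rangle\|_p\le2\Lambda r\sqrt p$. Moments increase with $p$, so (F4) applies with $\tau=2\Lambda r\sqrt{\log_23k}$.

*Step 4: From width to volume.* Choose $A$ for $L$ by (F3), so that $w(AL)\lesssim\Gamma(L)$. Each $Ag_b/\epsilon_b$ lies in the symmetric body $AL$. Hence

$$\sum_b\langle Ag_b,\mathbb E[f_b^r\zeta]\rangle=\sum_b\epsilon_b\beta_b\Big\langle\frac{Ag_b}{\epsilon_b},t_b\Big\rangle\le M\,\mathbb E\sup_{x\in AL}\langle x,T\rangle\lesssim\frac{k\epsilon}r\cdot\Lambda r\cdot\Gamma(L).$$

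The scale $r$ cancels. Sum over its $O(\log k)$ values. By (5), the left sides add up to $\lambda\operatorname{tr}A$. This is at least $\lambda m$, because $A$ is positive definite with determinant one. ∎

We can now compare the two sides.

**Theorem 7.3.** *For households of at most $k=d\ell$ members, the Person policy and every $0<\epsilon\le1$, the price of views satisfies:*

1. *for Triples, $\mathrm{VIEW}/\mathrm{OPT}\gtrsim\sqrt k$;*
2. *for Conjunctions, $\mathrm{VIEW}/\mathrm{OPT}\gtrsim2^{-d}k^{1-1/d}$;*
3. *for Parities, $\mathrm{VIEW}/\mathrm{OPT}\gtrsim k^{1-1/d}$.*

*For Parities with $\ell\ge4$ and $d=\lceil\log_2\ell\rceil$, the price lies between $k/(\log k)^{O(1)}$ and $k(\log k)^{O(1)}$.*

*Proof.* For Triples, take $\zeta_S=\xi_S$. On one household, query $S$ equals $\prod_{j\in S}(1+s_j)/2$, so $\lambda=1/8$. By (F5), the left side of (4) is at most $\min(p,r)^{3/2}\le r\sqrt p$. Thus $\Lambda=1$, and Lemma 7.2 gives $\mathrm{VIEW}\gtrsim\ell^2/\epsilon$. Lemma 7.1 gives $\mathrm{OPT}\le\sqrt6\,\ell^{3/2}/\epsilon$.

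For the other two workloads, let $c=(y,u)$ be uniform and take $\zeta_{S,i}=y_Su_i\xi_S$. These are distinct characters. Expanding the queries gives $\lambda=2^{-d-2}$ for Conjunctions and $\lambda=1/2$ for Parities. Writing $\theta_S=(\theta_{S,i})_i$, we have

$$P=\sum_Sy_S\,\xi_S\,\langle\theta_S,u\rangle.$$

For fixed $u$ and $s$, this is linear in $y$, with squared $L_2$ norm $\sum_S\langle\theta_S,u\rangle^2\le n$. So (F5) gives $\|P\|_p\le\sqrt{np}$.

For fixed $c$, it has degree $d$ in $s$. So $P_r^2\le r^d\sum_S\langle\theta_S,u\rangle^2$. The triangle inequality in $L_{p/2}$ and (F5) give

$$\|P_r\|_p^2\le r^d\sum_S\|\langle\theta_S,u\rangle\|_p^2\le r^dp.$$

A minimum is at most any weighted geometric mean, so

$$\min\{\sqrt n,\ r^{d/2}\}\le(\sqrt n)^{1-2/d}(r^{d/2})^{2/d}=n^{1/2-1/d}\,r.$$

Thus (4) holds with $\Lambda=n^{1/2-1/d}$. Since $m/k=n^2/d$ and $n^{1/d}=\ell^{1-1/d}$, Lemmas 7.2 and 7.1 give

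$$\mathrm{VIEW}\gtrsim\frac{\lambda\,\ell^{1-1/d}\,n^{3/2}}{d\,\epsilon},\qquad\mathrm{OPT}\le\frac{\sqrt{2d}\,n^{3/2}}\epsilon.$$

Powers of $d$ are absorbed by $\gtrsim$, because $d\le\log_2m$. This proves parts 2 and 3.

Finally, if $d=\lceil\log_2\ell\rceil$, then $\ell^{1/d}\le2$ and $\log m=O(\log^2k)$. The matching upper bound is Theorem 6.2 with $\kappa\le k$. ∎

**Example 3.** *For Triples, the obvious view has one row for each household and each triple of types present in it. Its sensitivity is $\ell^2$, so Laplace noise has error $\sqrt2\,\ell^2/\epsilon$. Theorem 7.3's proof shows that no view selection, budget allocation or synopsis generator improves on this by more than polylogarithmic factors. Yet the mechanism of Section 7.2 has error $O(\ell^{3/2}/\epsilon)$.*

## 8. COMPARISON WITH PRIOR WORK

**Reductions to a single table.** The closest earlier result is due to Haney, Machanavajjhala and Ding [10]. They transfer mechanisms between Blowfish policies and ordinary differential privacy. Their transformed workload has one column per edge of the policy graph, and Corollary 5.2 uses the same idea. They also show that an exact, mechanism-preserving transformation can fail when the policy graph has no isometric embedding in $L_1$. That result does not bound the accuracy lost by the best inexact transformation. Theorem 7.3 does so for relational views, with a polynomial gap that Theorem 6.2 matches.

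**Embeddings.** Khot and Naor [13] proved that transportation cost over the $k$-dimensional cube needs distortion $\Omega(k)$ to embed in $L_1$. This obstructs one view that preserves the sensitivity of all queries. It does not address views chosen for a given workload, or what a generator can recover afterwards. Step 1 of Lemma 7.2 follows the practice in that literature of decomposing an $L_1$-valued map into cuts. Steps 2–4 convert the decomposition into a volume bound, which constrains every generator.

**Mechanisms for joins.** The mechanisms of [6, 7, 9] adapt to the instance or to the database size, and those for many queries [7, 9] use approximate privacy. Our benchmark is the worst-case error under pure privacy and public frequency bounds, so their guarantees are not directly comparable with Theorem 6.1.

## 9. CONCLUSIONS

Whether views lose accuracy depends on the query class. In the model of Section 4, and up to polylogarithmic factors, they are optimal for key joins of bounded size on a fixed schema. With subqueries they can lose a factor equal to the household size, and for additive workloads they lose no more. Better view selection or sensitivity analysis cannot remove this loss. A system can avoid it by calibrating noise to the changes that a protected tuple causes in the answers.

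Several questions remain open. Our gaps above $\sqrt k$ use a wide Household table, and we have not determined the price for narrow ones. We also do not know the exact exponent for each fixed number of subqueries. Finally, the lower bound relies on pure privacy and a linear budget rule, so approximate privacy needs a separate analysis.
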